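\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\hE}{\widehat{\mathbf E}}
\newcommand{\hP}{\widehat{\mathbf P}}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
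\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,d}

\title{The Price of an Unknown Horizon in Mean-Reverting Markets
with Negative-Power Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a single trading strategy can perform at all
horizons when the utility of terminal wealth is $-x^{-\gamma}$,
$\gamma>0$. The market is a possibly incomplete elliptic diffusion model
whose ergodic Hamilton--Jacobi--Bellman equation has a coercive solution
$v$ satisfying power-type growth bounds. Up to constant factors, the
minimax relative loss over the horizons $T\le N$ is a truncated mean of
$e^v$. The lower bound covers all strategies with nonnegative wealth. It
is matched by explicit transfers from the stationary portfolio to the
myopic one. For an Ornstein--Uhlenbeck spread at zero interest, the
capital needed to make up for the unknown horizon is bounded if
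$\gamma<3$ and of order $(\log N)^{1/6}$ if $\gamma=3$. If $\gamma>3$, its
order is $N^{(R-2)/(2R-2)}$, $R=\sqrt{1+\gamma}$, times an explicit power
of $\log N$, and an integral test describes all attainable nondecreasing
loss profiles. The same power of $N$ holds for a class of nonlinear
gradient spreads in any dimension. We also find the power of $N$ in every
stable linear Gaussian factor model with nondegenerate factor noise.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We study an investor with utility $-x^{-\gamma}$, $\gamma>0$, who trades
in a mean-reverting market, does not consume, and does not know when her
wealth will be evaluated. At each horizon $T$ she is compared with an
investor who knew $T$ from the start. We ask how much more initial capital
she needs in order to do as well at every $T\le N$.

Kim and Omberg~\cite{KimOmberg1996} solved the fixed-horizon problem for
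a mean-reverting risk premium. Kozhevnikov~\cite{Kozhevnikov2026} solved
it, with consumption, for an Ornstein--Uhlenbeck spread and a negative
power. He also showed that the negative moments of optimal wealth of order
above $1+\gamma$ become infinite on long horizons. The optimal control
thus depends on the horizon and leaves a heavy lower tail of wealth. These
two features of~\cite{Kozhevnikov2026} suggested our question.

The usual way to remove the horizon is to solve the ergodic
Hamilton--Jacobi--Bellman (HJB) equation and to use the resulting
stationary portfolio; see Bielecki and Pliska~\cite{BieleckiPliska1999}
and Kuroda and Nagai~\cite{KurodaNagai2002}. Guasoni, Kardaras, Robertson
and Xing~\cite{GKRX2014} identified this portfolio as the limit of the
finite-horizon ones in a class of one-factor models. Fleming and
Sheu~\cite{FlemingSheu1999} found, however, that for an
Ornstein--Uhlenbeck log price it is not optimal when $\gamma>3$. Its
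expected utility then reaches $-\infty$ in finite time; see also F\"ollmer
and Schachermayer~\cite{FollmerSchachermayer2008}. Guasoni and
Robertson~\cite{GuasoniRobertson2012} expressed its performance through
the myopic probability. They gave sufficient conditions for a bounded loss
of capital and analysed its failure in an incomplete linear model. Fleming
and Sheu~\cite{FlemingSheu2002} and Puhalskii~\cite{Puhalskii2016}
constructed portfolios whose exponential growth rate is within
$\varepsilon$ of the optimum. These results concern particular portfolios
or exponential rates. To our knowledge, the least loss over all strategies
has not been determined in any model in which the stationary portfolio
fails.

We find this loss, up to constant factors, in possibly incomplete
diffusion markets of any dimension that satisfy the growth conditions of
Assumption~\ref{ass:main} (Theorem~\ref{thm:main}). The change of measure
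from~\cite{GuasoniRobertson2012} turns the problem into that of insuring
an ergodic process $e^{v(Y_t)}$ with one nonnegative supermartingale. The
stationary mean of this process may be infinite. A single date can still
be insured at bounded cost, but the peaks that are likely to occur
somewhere in $[0,N]$ cannot. The loss is therefore the mean of $e^v$
truncated at the typical height of these peaks, as in Feller's fair fee
for $N$ St.~Petersburg games~\cite[Section~X.4]{Feller1968}. A matching
strategy holds the stationary portfolio and moves a small part of it to
the myopic portfolio whenever $v(Y)$ reaches a prescribed level.

For pairs trading this gives a phase transition with explicit exponents
(Corollary~\ref{cor:pairs}). At zero interest it occurs at relative risk
aversion $4$. At relative risk aversion $9$, for example, the initial
capital must be multiplied by a factor of exact order
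$N^{1/4}(\log N)^{1/16}$. Thus the threshold of Fleming and Sheu limits
all strategies, including path-dependent ones. We do not identify the
multiplicative constants.

Section~\ref{sec:model} describes the market and the main theorem.
Section~\ref{sec:reduction} contains the change of measure and the
ergodic estimates. Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:strategy} constructs the strategy.
Section~\ref{sec:exponents} computes the loss in linear Gaussian models
and for nonlinear gradient spreads. Appendix~\ref{app:alarms} bounds the
number of transfers.

\section{Model and main result}\label{sec:model}

Let $W$ be a multidimensional Brownian motion on a filtered probability
space $(\Omega,\cF,(\cF_t)_{t\ge0},\P)$ with the usual conditions. The
factor $Y$ takes values in $\R^d$ and solves
\[
dY_t=\mu(Y_t)\dd t+\Lambda(Y_t)\dd W_t,\qquad Y_0=y_0.
\]
Its generator is denoted by $\cL$. Let $r(y)$ be the interest rate,
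$\Pi(y)$ the orthogonal projection onto the span of the volatility vectors
of the traded assets, and $\theta(y)=\Pi(y)\theta(y)$ the market price of
risk. We always assume that $\mu,\Lambda,r,\Pi,\theta$ are locally
Lipschitz, that $\Lambda\Lambda^\top$ is everywhere invertible, and that
$Y$ does not explode.

The class $\cA$ consists of all nonnegative processes $X$ of the form
\begin{equation}\label{eq:wealth}
dX_t=r(Y_t)X_t\dd t+\vartheta_t\cdot\bigl(\theta(Y_t)\dd t+dW_t\bigr),
\qquad X_0=1,
\end{equation}
where $\vartheta=\Pi(Y)\vartheta$ is predictable with locally square
integrable paths. We say that $X$ follows the portfolio $\pi$ if
$\vartheta=X\pi$. Fix $\gamma>0$, let $0^{-\gamma}=\infty$, and put
\begin{equation}\label{eq:loss}
u_T:=\inf_{X\in\cA}\E X_T^{-\gamma},\qquad
L_T(X):=\frac{\E X_T^{-\gamma}}{u_T},\qquad
\cR_N:=\inf_{X\in\cA}\ \sup_{0\le T\le N}L_T(X).
\end{equation}
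In all models below $0<u_T<\infty$. The number $L_T(X)^{1/\gamma}\ge1$ is
the initial capital with which the strategy $X$ matches the optimal
expected utility of unit capital at horizon $T$. Hence
$\cR_N^{1/\gamma}$ is the price of knowing only that $T\le N$. The
certainty equivalent loss of~\cite{GuasoniRobertson2012} is
$(\gamma T)^{-1}\log L_T(X)$.

We write
\[
p:=\frac1{1+\gamma},\qquad q:=\frac{\gamma}{1+\gamma},\qquad
z_\phi:=\Lambda^\top\nabla\phi .
\]
The ergodic HJB equation for $v\in C^2(\R^d)$ and $\lambda\in\R$ is
\begin{equation}\label{eq:HJB}
\cL v-\frac12|z_v|^2+\frac q2|\theta-\Pi z_v|^2+\gamma r=\lambda .
\end{equation}
It is equation~(22) of~\cite{GuasoniRobertson2012} with the signs of $v$
and $\lambda$ reversed. The \emph{stationary portfolio} is
$\hat\pi:=p(\theta-\Pi z_v)$, and the \emph{myopic portfolio} is
$p\theta$. We also define
\begin{equation}\label{eq:hatL}
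\hL\phi:=\cL\phi-z_\phi\cdot\bigl(q\theta+(I-q\Pi)z_v\bigr).
\end{equation}

\begin{assumption}\label{ass:main}
Equation~\eqref{eq:HJB} has a solution with $v\ge1$ and $v(y)\to\infty$ as
$|y|\to\infty$ such that, for some $a,c_0,C_0>0$,
\[
c_0v^a-C_0\le\gamma r+\frac q2|\theta|^2-\lambda\le C_0v^a,
\qquad |z_v|^2\le C_0v^a .
\]
\end{assumption}

Section~\ref{sec:exponents} verifies the assumption for two classes of
models, for every $\gamma>0$. By Lemma~\ref{lem:mixing} below, it implies
that the diffusion with generator $\hL$ has a unique invariant probability
$m$. Put
\begin{equation}\label{eq:F-Phi}
G(\ell):=m(v>\ell),\qquad \Phi(\ell):=\ell^aG(\ell),\qquad
F(\ell):=\int e^{v\wedge\ell}\dd m,
\end{equation}
and $\ell_N:=\inf\{\ell\ge1:N\Phi(\ell)\le1\}$. One may think of
$\Phi(\ell)$ as the frequency of excursions of $v(Y)$ above $\ell$. A
\emph{level function} is a nondecreasing map
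$\ell:[0,\infty)\to[1,\infty)$.

The letters $c,C$ denote positive constants which may change from line to
line. They may depend on the market, $\gamma$ and $y_0$, but not on
horizons, levels or strategies. We write $f\asymp g$ if $cg\le f\le Cg$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}
\item[\textup{(i)}] There are $c_*>0$ and $A_*<\infty$ such that, for
every $X\in\cA$ and every level function $\ell$,
\[
\int_0^\infty\Phi(\ell(T))\,
\one_{\{L_T(X)\le c_*F(\ell(T))\}}\dd T\le A_* .
\]
\item[\textup{(ii)}] For every $A<\infty$ there is $C_A<\infty$ with the
following property. If a level function satisfies
$\int_0^\infty\Phi(\ell(T))\dd T\le A$, then some $X\in\cA$ satisfies
\[
L_T(X)\le C_AF(\ell(T))\qquad\text{for all }T\ge0 .
\]
This $X$ is given by~\eqref{eq:strategy}. Its portfolio is at all times a
convex combination of the stationary and the myopic portfolios.
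\item[\textup{(iii)}] For $N\ge1$,
\[
\cR_N\asymp\int e^{v\wedge\ell_N}\dd m .
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are analogous to Kraft's inequality for code lengths
and its converse. The proof is completed at the end of
Section~\ref{sec:strategy}.

\section{Reduction under the myopic probability}\label{sec:reduction}

We work in slightly greater generality, which will be needed for linear
models with more factors than assets. Let $(v,\lambda)$ be any solution
of~\eqref{eq:HJB}. For $\phi\in C^2$ put
\[
\Gamma_\phi:=|z_\phi|^2-q|\Pi z_\phi|^2,\qquad
k_\phi:=-\hL\phi-\frac12\Gamma_\phi .
\]
Then $p|z_\phi|^2\le\Gamma_\phi\le|z_\phi|^2$. Expanding the squares and
using~\eqref{eq:HJB} gives
\begin{equation}\label{eq:k-identity}
k_{v+\phi}=\gamma r-\lambda+\frac q2|\theta+\Pi z_\phi|^2
-\cL\phi-\frac12|z_\phi|^2 .
\end{equation}
Call $w\in C^2$ a \emph{gauge} if $w\ge1$, $w(y)\to\infty$ as
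$|y|\to\infty$, and, for some $a,c_0,C_0>0$,
\begin{equation}\label{eq:gauge}
c_0w^a-C_0\le k_w\le C_0w^a,\qquad |z_w|^2\le C_0w^a .
\end{equation}
By~\eqref{eq:k-identity} with $\phi=0$, Assumption~\ref{ass:main} says
that $v$ is a gauge.

In Sections~\ref{sec:reduction}--\ref{sec:strategy} and in the appendix we
fix a gauge $w$ and define $G,\Phi,F$ by~\eqref{eq:F-Phi} with $w$ in
place of $v$. Constants may depend on $w$. We write $k=k_w$,
$\xi_t=w(Y_t)$ and $V=e^{pw}$. We also fix $\ell_*\ge\max\{2,w(y_0)\}$
such that
\begin{equation}\label{eq:ell-star}
k\ge\frac{c_0}2w^a\qquad\text{on }\{w\ge\ell_*\}.
\end{equation}
Note that $\hL w\le C_0$ and $|\hL w|\le Cw^a$.

\subsection{The change of measure}

Let $\hat X$ follow $\hat\pi(Y)$. The measure in the next lemma is the
myopic probability of~\cite{GuasoniRobertson2012}. For $X=\hat X$,
formula~\eqref{eq:reduction} is their identity~(25).

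\begin{lemma}\label{lem:measure}
The process $Z_t:=\hat X_t^{-\gamma}e^{\lambda t+v(y_0)-v(Y_t)}$ is a
martingale. Define $\hP:=Z_T\cdot\P$ on each $\cF_T$. Under $\hP$, the
factor is a nonexplosive diffusion with generator $\hL$. For every
$X\in\cA$, the ratio $M:=X/\hat X$ is a $\hP$-supermartingale, and
\begin{equation}\label{eq:reduction}
\E X_T^{-\gamma}=e^{-\lambda T-v(y_0)}\,
\hE\bigl[M_T^{-\gamma}e^{v(Y_T)}\bigr].
\end{equation}
If $\phi\in C^{1,2}$ and $X$ follows $\hat\pi+p\Pi z_\phi$, then
\begin{equation}\label{eq:supermartingale}
M_t^{-\gamma}\exp\Bigl\{\phi(t,Y_t)
+\int_0^t(k_\phi-\partial_t\phi)(s,Y_s)\dd s\Bigr\}
\end{equation}
is a $\hP$-supermartingale.
\end{lemma}

\begin{proof}
Put $\psi:=\gamma\hat\pi+z_v=q\theta+(I-q\Pi)z_v$. It\^o's formula
and~\eqref{eq:HJB} give $dZ=-Z\psi\cdot dW$. Let $\tau_n$ be the exit time
of $Y$ from the bounded set $\{w<n\}$. Under the probability
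$Z_{T\wedge\tau_n}\cdot\P$, the factor has generator $\hL$ up to $\tau_n$.
Since $\hL w\le C_0$, Markov's inequality yields
\[
\E Z_T\ge\E\bigl[Z_{T\wedge\tau_n}\one_{\{\tau_n>T\}}\bigr]
\ge1-\frac{w(y_0)+C_0T}{n}.
\]
Hence $Z$ is a martingale. The same bound shows that the $\hL$-diffusion
does not explode from any starting point.

The process $\hat W=W+\int\psi\dd t$ is a $\hP$-Brownian motion, and
$\Pi\psi=\theta-\hat\pi$. Therefore
\[
dM=(\vartheta/\hat X-M\hat\pi)\cdot\bigl(dW+(\theta-\hat\pi)\dd t\bigr)
=(\vartheta/\hat X-M\hat\pi)\cdot d\hat W ,
\]
so $M$ is a nonnegative local martingale. Formula~\eqref{eq:reduction}
follows from the definition of $Z$. In the last assertion
$dM=pM\Pi z_\phi\cdot d\hat W$. The drift of $M^{-\gamma}e^\phi$, divided
by this process, is
\[
\partial_t\phi+\hL\phi+\frac12|z_\phi|^2
+\frac q2|\Pi z_\phi|^2-q|\Pi z_\phi|^2=\partial_t\phi-k_\phi .
\]
Thus~\eqref{eq:supermartingale} is a positive local martingale.
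\end{proof}

We use $\hP$ only on bounded time intervals. We write $\hP_y$ for the law
on path space of the $\hL$-diffusion started at $y$, and $\hat P_t$ for
its transition kernel. Put
\[
K_T(X):=\hE\bigl[M_T^{-\gamma}e^{\xi_T}\bigr].
\]
For a known horizon this quantity can be kept bounded.

\begin{lemma}\label{lem:known}
For all $T\ge0$, one has $1\le\inf_{X\in\cA}K_T(X)\le C$.
\end{lemma}

\begin{proof}
The lower bound follows from $\hE M_T\le1$ and Jensen's inequality. For
the upper bound, let $f(x)=p^{-1}\log(1+e^{px})$ and
$\phi(t,y)=f(w(y)-T+t)$. Since $f''=pf'(1-f')$,
\[
\partial_t\phi-k_\phi
=f'(1-k)-\frac12f'(1-f')\bigl(\Gamma_w-p|z_w|^2\bigr)
\le f'(1-k)\le Ce^{-p(T-t)} .
\]
The last step uses $f'(x)\le e^{px}$ and the boundedness of the set
$\{k<1\}$. As $\phi(T,\cdot)\ge w$, the
supermartingale~\eqref{eq:supermartingale} gives
$K_T(X)\le\exp\{C/p+f(w(y_0))\}$ for the corresponding $X$.
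\end{proof}

If $w=v$, then~\eqref{eq:reduction} and Lemma~\ref{lem:known} show that
\begin{equation}\label{eq:L-K}
u_T\asymp e^{-\lambda T},\qquad L_T(X)\asymp K_T(X).
\end{equation}

\subsection{Ergodic estimates}

For a signed measure $\nu$ and $f\ge0$, let $\|\nu\|_f:=\int f\dd|\nu|$.

\begin{lemma}\label{lem:mixing}
The $\hL$-diffusion has a unique invariant probability $m$. It has full
support, $m(w^aV)<\infty$, and
\begin{align}
\|\hat P_t(y,\cdot)-m\|_V&\le CV(y)e^{-ct},\label{eq:mixing}\\
\int_0^\infty\|\hat P_t(y,\cdot)-m\|_{w^aV}\dd t&\le CV(y).
\label{eq:potential}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:gauge},
\begin{equation}\label{eq:lyapunov}
\hL V=pV\Bigl(-k-\frac12\Gamma_w+\frac p2|z_w|^2\Bigr)
\le-pkV\le C-cw^aV\le C-cV .
\end{equation}
We apply the theorem of Meyn and
Tweedie~\cite[Theorem~6.1]{MeynTweedie1993}. It states that if compact
sets are petite for a skeleton chain, and a function $V\ge1$ tending to
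infinity satisfies $\hL V\le C-cV$, then there is a unique invariant
probability, $m(V)<\infty$, and~\eqref{eq:mixing} holds. Our diffusion is
elliptic with locally Lipschitz coefficients. When killed on leaving a
ball, it therefore has a positive continuous transition density. This
shows that compact sets are petite for the time-one chain and that $m$ has
full support.

It\^o's formula, localization and~\eqref{eq:lyapunov} give
$\int_0^1\hat P_s(w^aV)\dd s\le CV$. Integrating against $m$, we obtain
$m(w^aV)<\infty$. For $\nu_n=\hat P_n(y,\cdot)-m$, the same bound gives
\[
\int_0^1\|\nu_n\hat P_s\|_{w^aV}\dd s\le C\|\nu_n\|_V\le CV(y)e^{-cn}.
\]
Summing over $n\ge0$ proves~\eqref{eq:potential}.
\end{proof}

We write $\hP_m$, $\hE_m$ and $\Var_m$ for the stationary law and the
corresponding mean and variance.

\begin{lemma}\label{lem:tails}
For $\ell\ge1$ and $s\ge0$,
\begin{gather}
\int_{\{w>\ell\}}e^{p(w-\ell)}\dd m\le CG(\ell-1),\label{eq:overshoot}\\
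\Phi(\ell)\le Ce^{-p\ell},\qquad
\Phi(\ell+s)\le Ce^{-ps/2}\Phi(\ell),\label{eq:Phi}\\
e^\ell G(\ell)\le F(\ell)\le F(\ell+s)\le e^sF(\ell).\label{eq:F}
\end{gather}
\end{lemma}

\begin{proof}
For $\ell\le\ell_*$, the bound~\eqref{eq:overshoot} follows from
$m(V)<\infty$ and $G(\ell_*)>0$. Let $\ell>\ell_*$. Choose a $C^2$
function $f\ge0$ that vanishes on $(-\infty,-1]$ and equals $e^{px}$ on
$[0,\infty)$. By~\eqref{eq:gauge}, \eqref{eq:ell-star}
and~\eqref{eq:lyapunov},
\[
\hL[f(w-\ell)]\le C\ell^a\one_{\{\ell-1<w\le\ell\}}
-c\ell^ae^{p(w-\ell)}\one_{\{w>\ell\}} .
\]
Apply It\^o's formula on $[0,1]$ under $\hP_m$, localize, and use Fatou's
lemma. The means of $f(\xi_0-\ell)$ and $f(\xi_1-\ell)$ are finite and
equal. Hence the right-hand side has nonnegative $m$-integral, which
gives~\eqref{eq:overshoot}.

The first bound in~\eqref{eq:Phi} is Markov's inequality for $w^aV$.
Applying~\eqref{eq:overshoot} at $\ell+1$ gives
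$G(\ell+s)\le Ce^{-ps}G(\ell)$ for $s\ge1$, and this is trivial for
$s\le1$. The second bound follows because $(\ell+s)/\ell\le1+s$.
The inequalities~\eqref{eq:F} are immediate from the definitions.
\end{proof}

\section{The lower bound}\label{sec:lower}

A nonnegative supermartingale cannot be large on a likely event. The
following lemma is the only place where the lower bound uses a property of
the strategy.

\begin{lemma}\label{lem:ville}
There is $t_*<\infty$ with the following property. Let $h_t(y)\ge0$ be a
bounded Borel function that vanishes for $t\notin[t_*,N]$, and put
$\zeta:=\int h_t(Y_t)\dd t$. If $\Var_m\zeta\le(\hE_m\zeta)^2/16$, then
every $X\in\cA$ satisfies
\[
\int\hE\bigl[M_t^{-\gamma}h_t(Y_t)\bigr]\dd t
\ge\frac{4^{-\gamma}}8\,\hE_m\zeta .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:mixing}, choose $t_*$ with
$\|\hat P_{t_*}(y_0,\cdot)-m\|_1\le1/4$. By Chebyshev's inequality, the
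event $\{\zeta\ge\hE_m\zeta/2\}$ has $\hP_m$-probability at least $3/4$.
It depends only on the path after $t_*$, so its $\hP$-probability is at
least $1/2$. Ville's maximal inequality gives
$\hP(\sup_{t\le N}M_t\ge4)\le1/4$. With probability at least $1/4$ we
therefore have $\int M_t^{-\gamma}h_t(Y_t)\dd t\ge4^{-\gamma}\hE_m\zeta/2$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $c_1:=4^{-\gamma}/16$. There is $A_*<\infty$ such that, for every
$X\in\cA$ and every level function $\ell$,
\[
\int_0^\infty\Phi(\ell(t))\,\one_{\{K_t(X)\le c_1F(\ell(t))\}}\dd t
\le A_* .
\]
\end{proposition}

\begin{proof}
Fix $N>t_*$ and put
$\mathcal T:=\{t\in[t_*,N]:K_t(X)\le c_1F(\ell(t))\}$. Define
\[
h_t:=\one_{\mathcal T}(t)\frac{\Phi(\ell(t))}{F(\ell(t))}\,
e^{w\wedge\ell(t)},\qquad
A:=\hE_m\zeta=\int_{\mathcal T}\Phi(\ell(t))\dd t .
\]
We first show that $\Var_m\zeta\le C_1A$ for a constant $C_1$.

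Let $t\in\mathcal T$ and write $\ell=\ell(t)$. By~\eqref{eq:F},
$\Phi(\ell)/F(\ell)\le\ell^ae^{-\ell}$. On $\{w\le\ell\}$ we have
$(\ell/w)^a\le(1+\ell-w)^a\le Ce^{q(\ell-w)}$. Consequently, on all of
$\R^d$,
\begin{equation}\label{eq:h-bound}
h_t\le\ell^ae^{w\wedge\ell-\ell}\le Ce^{-p\ell}w^aV .
\end{equation}
By~\eqref{eq:overshoot} and~\eqref{eq:F},
\[
m\bigl(e^{w\wedge\ell}V\bigr)
\le e^{p\ell}F(\ell)+Ce^{(1+p)\ell}G(\ell-1)\le Ce^{p\ell}F(\ell),
\]
so $m(h_tV)\le Ce^{p\ell}\Phi(\ell)$. Since the level function is
nondecreasing, \eqref{eq:h-bound} and~\eqref{eq:potential} give
\begin{align*}
\Var_m\zeta
&=2\int_{\mathcal T}m\Bigl(h_s\int_s^\infty
\bigl(\hat P_{t-s}h_t-m(h_t)\bigr)\dd t\Bigr)\dd s\\
&\le C\int_{\mathcal T}e^{-p\ell(s)}m(h_sV)\dd s\le C_1A .
\end{align*}

If $A\ge16C_1$, then Lemma~\ref{lem:ville} and the definition of
$\mathcal T$ yield
\[
2c_1A\le\int\hE\bigl[M_t^{-\gamma}h_t(Y_t)\bigr]\dd t
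\le\int_{\mathcal T}\frac{\Phi(\ell(t))}{F(\ell(t))}K_t(X)\dd t\le c_1A,
\]
which is impossible. Letting $N\to\infty$ proves the claim with
$A_*=16C_1+t_*\sup_{\ell\ge1}\Phi(\ell)$.
\end{proof}

\section{Construction of the strategy}\label{sec:strategy}

\subsection{Alarms and transfers}

A \emph{schedule} consists of finitely or infinitely many consecutive
blocks $I_j=[t_j,t_{j+1})$, with integers $0=t_0<t_1<\cdots$, and of
levels $\ell_*\le b_0\le b_1\le\cdots$. Divide $I_j$ into half-open
\emph{slots} of length $1/n_j$, where $n_j:=\lceil b_j^a\rceil$. For a slot
$J\subset I_j$ put
\[
b_J:=b_j,\qquad \sigma_J:=\inf\{t\in J:\xi_t=b_J\},\qquad
E_J:=\{\sigma_J<\infty\}.
\]
On $E_J$ we say that an \emph{alarm} occurs at time $\sigma_J$. Each slot
contains at most one alarm.

\begin{lemma}[Number of alarms]\label{lem:alarms}
For every schedule and every slot, $\hP_m(E_J)\le CG(b_J-1)$. Suppose that
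$\sum_j|I_j|\Phi(b_j-1)\le A$, and let $\mathsf N$ be the total number of
alarms. Then, for every $\beta>0$ and $y\in\R^d$,
\[
\hE_y\mathsf N^\beta\le C_{A,\beta}\,\hP_y(\mathsf N\ge1),
\]
where $C_{A,\beta}$ depends neither on $y$ nor on the schedule.
\end{lemma}

We postpone the proof to Appendix~\ref{app:alarms}.

Let $\ell$ be a level function with $\int_0^\infty\Phi(\ell(t))\dd t\le A$.
Until the end of Proposition~\ref{prop:upper}, constants may also depend
on $A$. We use the schedule
\[
t_j:=2^j-1,\qquad b_j:=\ell_*+\min\{\ell(t_j),\,2j/p\},\qquad j\ge0,
\]
and write $b(t):=b_j$ for $t\in I_j$. For $j\ge1$, \eqref{eq:Phi} gives
$2^j\Phi(b_j-1)\le C2^je^{-2j}+C\int_{I_{j-1}}\Phi(\ell(t))\dd t$. Hence
\begin{equation}\label{eq:summable}
\sum_{j\ge0}2^j\Phi(b_j-1)\le C .
\end{equation}

Number the alarms in the even blocks $1,2,\dots$ in order of occurrence,
and do the same separately for the odd blocks. On $E_J$, let $i_J$ be the
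number given to the alarm in $J$, and put
$\varepsilon_J:=1/(4i_J(i_J+1))$. These weights sum to at most $1/2$.

Let $X^0$ follow the portfolio $\hat\pi+p\Pi z_w$. For $w=v$ this is the
myopic portfolio. The investor starts with one unit of the fund $\hat X$.
At the alarm time $\sigma_J$ she sells $\varepsilon_J$ units and puts the
proceeds in the fund $X^0$, where they remain. Her wealth is
\begin{equation}\label{eq:strategy}
X_t=\Bigl(1-\sum_{J:\,\sigma_J\le t}\varepsilon_J\Bigr)\hat X_t
+\sum_{J:\,\sigma_J\le t}\varepsilon_J
\frac{\hat X_{\sigma_J}}{X^0_{\sigma_J}}\,X_t^0 .
\end{equation}
A bounded time interval contains finitely many transfers, so $X\in\cA$.
With $M^0:=X^0/\hat X$, we have
\begin{equation}\label{eq:M-lower}
M_t\ge\frac12,\qquad
M_t\ge\varepsilon_J\frac{M_t^0}{M^0_{\sigma_J}}
\quad\text{on }\{\sigma_J\le t\}.
\end{equation}

\subsection{The loss at a given horizon}

The transfers become smaller as alarms accumulate. The next lemma shows
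that this costs only a constant factor.

\begin{lemma}\label{lem:palm}
For every slot $J$,
\[
e^{b_J}\,\hE\bigl[\one_{E_J}\varepsilon_J^{-\gamma}\bigr]\le CF(b_J).
\]
\end{lemma}

\begin{proof}
Let $J\subset I_j$, and note that
$\varepsilon_J^{-\gamma}\le8^\gamma i_J^{2\gamma}$. For $j=0$, both $b_J$
and $i_J$ are bounded by constants. Let $j\ge1$, and let $s_j:=2^jn_j$ be
the number of slots in $I_j$.

Consider first the schedule with the single block $[0,2^{j+1})$ and the
level $b_j$. Let $\chi_0,\dots,\chi_{2s_j-1}$ be the indicators of alarms
in its slots, and let $\mathsf S$ be their sum. For $i<s_j$, stationarity,
\eqref{eq:summable} and Lemma~\ref{lem:alarms} give
\begin{equation}\label{eq:palm}
\begin{split}
\hE_m\bigl[\chi_i(\chi_0+\dots+\chi_i)^{2\gamma}\bigr]
&=\frac1{s_j}\sum_{n=0}^{s_j-1}
\hE_m\bigl[\chi_{n+i}(\chi_n+\dots+\chi_{n+i})^{2\gamma}\bigr]\\
&\le\frac{\hE_m\mathsf S^{1+2\gamma}}{s_j}
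\le\frac{C\,\hE_m\mathsf S}{s_j}\le CG(b_j-1).
\end{split}
\end{equation}

Return to the actual schedule. Let $\mathsf N'$ count the alarms before
$t_{j-1}$, and let $\mathsf N''$ count those in $I_j$ up to and including
the slot $J$. The block $I_{j-1}$ has the other parity, so
$i_J\le(1+\mathsf N')\mathsf N''$ on $E_J$. Both counts are at most $s_j$.
Apply the Markov property at $t_j$, the bound~\eqref{eq:mixing} over the
block $I_{j-1}$, and~\eqref{eq:palm}. This gives
\[
\hE\bigl[\one_{E_J}(\mathsf N'')^{2\gamma}\bigm|\cF_{t_{j-1}}\bigr]
\le CG(b_j-1)+Cs_j^{2\gamma}V(Y_{t_{j-1}})e^{-c2^j}.
\]
We have $\hE(1+\mathsf N')^{2\gamma}\le C$ by Lemma~\ref{lem:alarms}, and
$\hE V(Y_t)\le C$ by~\eqref{eq:mixing}. Therefore
\[
e^{b_j}\,\hE\bigl[\one_{E_J}i_J^{2\gamma}\bigr]
\le Ce^{b_j}G(b_j-1)+Ce^{b_j}s_j^{4\gamma}e^{-c2^j}.
\]
The first term is at most $CF(b_j)$ by~\eqref{eq:F}. The second is bounded
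because $b_j\le\ell_*+2j/p$. Since $F\ge1$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:upper}
The strategy~\eqref{eq:strategy} satisfies $K_T(X)\le CF(\ell(T))$ for all
$T\ge0$.
\end{proposition}

\begin{proof}
Since $b(T)\le\ell_*+\ell(T)$, it suffices by~\eqref{eq:F} to prove that
$K_T(X)\le CF(b(T))$.

\textit{Below the level.}
We have $b(T)\le C+C\log(1+T)$. By~\eqref{eq:M-lower}
and~\eqref{eq:mixing},
\[
\hE\bigl[M_T^{-\gamma}e^{\xi_T}\one_{\{\xi_T\le b(T)\}}\bigr]
\le2^\gamma\bigl(F(b(T))+Ce^{b(T)-cT}\bigr)\le CF(b(T)).
\]

\textit{Above the level.}
On $\{\xi_T>b(T)\}$ let $\rho:=\sup\{t\le T:\xi_t\le b(t)\}$. This set
contains $0$. The path of $\xi$ is continuous, and $b$ is nondecreasing
and right-continuous. Hence $\rho<T$ and $\xi_\rho=b(\rho)$. The slot $J$
containing $\rho$ thus has an alarm, with $\sigma_J\le\rho$.

For any slot $J$ that begins no later than $T$, let $d_J$ be the number of
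slots strictly between $J$ and the slot containing $T$. These numbers are
deterministic, and each value occurs at most twice. For the slot
containing $\rho$, we have $k(Y_t)\ge-C_0$ on $[\sigma_J,\rho]$, an
interval of length at most one. On $[\rho,T]$ we have
$k(Y_t)\ge c_0b(t)^a/2$ by~\eqref{eq:ell-star}. The integral of $b(t)^a$
over a whole slot is at least $1/2$. Therefore
\[
\int_{\sigma_J}^Tk(Y_t)\dd t\ge-C_0+\frac{c_0}4d_J .
\]
By~\eqref{eq:supermartingale} with $\phi=w$, the process
$\Xi_t:=(M_t^0)^{-\gamma}\exp\{\xi_t+\int_0^tk(Y_s)\dd s\}$ is a positive
supermartingale. Using~\eqref{eq:M-lower} and $\xi_{\sigma_J}=b_J$, and
summing over all slots that could contain $\rho$, we obtain the pathwise
bound
\[
M_T^{-\gamma}e^{\xi_T}\one_{\{\xi_T>b(T)\}}
\le e^{C_0}\sum_Je^{-c_0d_J/4}\,\one_{\{\sigma_J\le T\}}\,
\varepsilon_J^{-\gamma}e^{b_J}\frac{\Xi_T}{\Xi_{\sigma_J}} .
\]
The right-hand side no longer involves $\rho$, and $\varepsilon_J$ is known
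at the stopping time $\sigma_J$. By optional sampling and
Lemma~\ref{lem:palm}, its expectation is at most
$C\sum_Je^{-c_0d_J/4}F(b_J)\le CF(b(T))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $w=v$. Parts (i) and (ii) follow from
Propositions~\ref{prop:lower} and~\ref{prop:upper} and
from~\eqref{eq:L-K}.

Since $\Phi$ is right-continuous, $N\Phi(\ell_N)\le1$. Let
$\ell(t)=\ell_N$ for $t\le N$ and $\ell(t)=\ell_N+(2/p)\log(1+t)$ for
$t>N$. By~\eqref{eq:Phi}, $\int_0^\infty\Phi(\ell(t))\dd t$ is bounded
uniformly in $N$. Part~(ii) gives $\cR_N\le CF(\ell_N)$.

For the converse, let $s\ge1$ and suppose that $\ell_N\ge1+s$. Then
$N\Phi(\ell_N-1)>1$, and~\eqref{eq:Phi} gives
$N\Phi(\ell_N-s)\ge ce^{ps/2}$. Fix $s$ so that this lower bound exceeds
$2A_*$. Part~(i) with the constant level $\ell_N-s$ shows that every
$X\in\cA$ satisfies
\[
L_T(X)>c_*F(\ell_N-s)\ge c_*e^{-s}F(\ell_N)
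\]
on a subset of $[0,N]$ of measure at least $N/2$. If $\ell_N<1+s$, then
$L_T(X)\ge1\ge e^{-1-s}F(\ell_N)$ for all $T$. This proves~(iii).
\end{proof}

\begin{remark}\label{rem:average}
The lower bound holds on at least half of $[0,N]$. Hence part~(iii) remains
true when the supremum in~\eqref{eq:loss} is replaced by the average over
$T\in[0,N]$.
\end{remark}

\section{Explicit exponents}\label{sec:exponents}

\subsection{The tail of the invariant law}

We say that the market has \emph{loss exponent} $\omega\ge0$ if
$\cR_N=N^{\omega+o(1)}$ as $N\to\infty$ and, for every $\varepsilon>0$,
some $X\in\cA$ satisfies
$L_T(X)\le C_\varepsilon(1+T)^{\omega+\varepsilon}$ for all $T\ge0$. Such
an $X$ attains the optimal exponential growth rate exactly.

\begin{corollary}\label{cor:tail}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}
\item[\textup{(i)}] A strategy with $\sup_{T\ge0}L_T(X)<\infty$ exists if
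and only if $\int e^v\dd m<\infty$.
\item[\textup{(ii)}] If $\log G(\ell)\sim-\ell/\eta$ as $\ell\to\infty$
for some $\eta\in(0,\infty)$, then the loss exponent is $(\eta-1)_+$.
\item[\textup{(iii)}] If moreover $\eta>1$, then
$\liminf_{T\to\infty}T^{-1}\log L_T(X)>0$ whenever $X$ follows a portfolio
$\pi(Y_t)$ with $\pi$ continuous. Thus no such time-homogeneous feedback
attains the optimal growth rate.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If the integral is finite, then $F$ is bounded, and
Theorem~\ref{thm:main}(ii) applies with $\ell(t)=1+t$. Otherwise
$F(\ell_N)\to\infty$, because $G>0$ implies $\ell_N\to\infty$. Then
$\cR_N\to\infty$.

(ii) From
\begin{equation}\label{eq:F-integral}
F(\ell)=e+\int_1^\ell e^xG(x)\dd x
\end{equation}
we get $\ell^{-1}\log F(\ell)\to(1-1/\eta)_+$. Also
$\ell_N\sim\eta\log N$. This gives the order of $\cR_N$. For $\eta'>\eta$,
the level function $\ell(t)=1+\eta'\log(1+t)$ satisfies
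\begin{equation}\label{eq:log-level}
\int_0^\infty\Phi(\ell(t))\dd t<\infty,\qquad
F(\ell(T))=T^{\eta'(1-1/\eta)_++o(1)} .
\end{equation}
Apply Theorem~\ref{thm:main}(ii) with $\eta'$ close to $\eta$.

(iii) Put $\delta=\pi-\hat\pi$. If $\delta\equiv0$, then $M=1$,
and~\eqref{eq:mixing} gives
$K_T(X)\ge F(\varepsilon T)-Ce^{\varepsilon T-cT}$. For small
$\varepsilon>0$ this grows exponentially. Otherwise
$m(|\delta|^2\wedge1)>0$, because $m$ has full support.
By~\eqref{eq:mixing}, the time average of $|\delta(Y_t)|^2\wedge1$
converges to this number in $L^2(\hP)$. The process
$M_t^{1/2}\exp\{\frac18\int_0^t|\delta(Y_s)|^2\dd s\}$ is a positive local
martingale, so at time $T$ it is at most $4$ with probability at least
$3/4$. Thus $\hP(M_T\le16e^{-cT})\ge1/2$ for large $T$, and $K_T(X)$ again
grows exponentially. Now use~\eqref{eq:L-K}.
\end{proof}

\subsection{Linear Gaussian models and pairs trading}

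Let $\Lambda$ and $\Pi$ be constant, with $\Lambda\Lambda^\top$ invertible,
and let
\begin{equation}\label{eq:linear}
\mu(y)=\mu_0-By,\qquad\theta(y)=\theta_0+\Theta y,\qquad
r(y)=r_0+r_1\cdot y,
\end{equation}
where all eigenvalues of $B$ have positive real parts. Put
$B_1:=B+q\Lambda\Theta$ and $D:=\Lambda(I-q\Pi)\Lambda^\top$, and consider
the Riccati equation
\begin{equation}\label{eq:riccati}
PB_1+B_1^\top P+PDP=q\,\Theta^\top\Theta .
\end{equation}
The pair $(-B_1,D)$ is stabilizable because $D$ is positive definite. The
pair $(\Theta,-B_1)$ is detectable, since an eigenvector of $B_1$ in the
kernel of $\Theta$ is an eigenvector of $B$ with the same eigenvalue.
Under these two conditions, \eqref{eq:riccati} has a unique positive
semidefinite solution $P$, and all eigenvalues of $\hat B:=B_1+DP$ have
positive real parts~\cite{Kucera1972}. Let $\Sigma$ solve
$\hat B\Sigma+\Sigma\hat B^\top=\Lambda\Lambda^\top$. Denote by $\eta$ the
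largest eigenvalue of $\Sigma^{1/2}P\Sigma^{1/2}$ and by $\nu$ its
multiplicity.

\begin{theorem}[Linear Gaussian models]\label{thm:linear}
The market~\eqref{eq:linear} has loss exponent $(\eta-1)_+$. If $\Theta$
is injective, then Assumption~\ref{ass:main} holds. If in addition
$\mu_0=0$, $\theta_0=0$ and $r_1=0$, then, for $N\ge2$,
\begin{equation}\label{eq:trichotomy}
\cR_N\asymp
\begin{cases}
1,&\eta<1,\\
(\log N)^{\nu/2},&\eta=1,\\
N^{\eta-1}(\log N)^{\eta\nu/2-1},&\eta>1.
\end{cases}
\end{equation}
In the last case of~\eqref{eq:trichotomy}, let
$g:[0,\infty)\to[3,\infty)$ be nondecreasing. A strategy with
$\sup_{T\ge0}L_T(X)/g(T)<\infty$ exists if and only if
\begin{equation}\label{eq:test}
\int_0^\infty
\left(\frac{(\log g(T))^{\eta\nu/2-1}}{g(T)}\right)^{1/(\eta-1)}\dd T
<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Substitute $v=\frac12y^\top Py+v_1\cdot y+v_0$ in~\eqref{eq:HJB}. The
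quadratic terms give~\eqref{eq:riccati}. The linear terms give an equation
for $v_1$ with the invertible matrix $\hat B^\top$, and the constant terms
determine $\lambda$. The drift of $\hL$ is $-\hat By$ plus a constant.
Hence $m$ is Gaussian with covariance $\Sigma$. Diagonalizing the
quadratic form shows that $\log m(v>\ell)\sim-\ell/\eta$ when $\eta>0$.

\textit{Upper bound for the exponent.}
Let $H$ be the positive definite solution of $HB+B^\top H=2I$, and put
$\phi=\frac\varepsilon2y^\top Hy$. By~\eqref{eq:k-identity},
\[
k_{v+\phi}\ge(\varepsilon-C\varepsilon^2)|y|^2-C(1+|y|),
\qquad 0<\varepsilon\le1 .
\]
For small $\varepsilon$, the function $w=v+\phi+\text{const}$ is therefore
a gauge with $a=1$, and we can take $w\ge v$. By~\eqref{eq:reduction} and
Lemma~\ref{lem:known}, $u_T\le Ce^{-\lambda T}$. Conversely, H\"older's
inequality, $\hE M_T\le1$ and Jensen's inequality give
\[
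\hE\bigl[M_T^{-\gamma}e^{v(Y_T)}\bigr]
\ge\bigl(\hE e^{pv(Y_T)}\bigr)^{1/p}\ge e^{\hE v(Y_T)}\ge c,
\]
since the second moments of $Y_T$ are bounded. Thus
\begin{equation}\label{eq:linear-L}
L_T(X)\asymp\hE\bigl[M_T^{-\gamma}e^{v(Y_T)}\bigr]\le K_T(X).
\end{equation}
We have $\log m(w>\ell)\sim-\ell/\eta_\varepsilon$, where
$\eta_\varepsilon$ is the largest eigenvalue of
$\Sigma^{1/2}(P+\varepsilon H)\Sigma^{1/2}$. Apply
Proposition~\ref{prop:upper} and~\eqref{eq:log-level} to the gauge $w$.
Since $\eta_\varepsilon\to\eta$ as $\varepsilon\downarrow0$, this gives
the required strategies and the upper bound for $\cR_N$.

\textit{Lower bound for the exponent.}
As $\cR_N\ge1$, we may assume $\eta>1$. Fix $\eta'\in(1,\eta)$ and put
$\ell=\eta'\log N$, $h=e^{v\wedge\ell}$ and
$\zeta=\int_{t_*}^Nh(Y_t)\dd t$. Then
\[
m(h)\ge e^\ell m(v>\ell)=e^\ell N^{-\eta'/\eta+o(1)} .
\]
By~\eqref{eq:mixing} for one fixed gauge, the stationary covariance of
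$h(Y_0)$ and $h(Y_t)$ is at most $\min\{e^\ell m(h),Ce^{2\ell-ct}\}$.
Hence $\Var_m\zeta\le CN\ell e^\ell m(h)=o\bigl((\hE_m\zeta)^2\bigr)$.
Lemma~\ref{lem:ville} and~\eqref{eq:linear-L} give
$\cR_N\ge c\,m(h)\ge N^{\eta'-1}$ for large $N$. Let $\eta'\uparrow\eta$.

\textit{Exact orders.}
Let $\Theta$ be injective. By~\eqref{eq:riccati}, $Px=0$ implies
$\Theta x=0$, so $P$ is positive definite. Assumption~\ref{ass:main} then
holds with $a=1$. If $\mu_0$, $\theta_0$ and $r_1$ vanish, then $m$ is
centred and we can take $v=1+\frac12y^\top Py$. Under $m$, the variable
$v-1$ is the sum of $\frac\eta2\chi^2_\nu$ and an independent nonnegative
variable with a finite exponential moment of some order above $1/\eta$.
Therefore
\[
G(\ell)\asymp\ell^{\nu/2-1}e^{-\ell/\eta},\qquad
\Phi(\ell)\asymp\ell^{\nu/2}e^{-\ell/\eta},\qquad
e^{\ell_N}\asymp N^\eta(\log N)^{\eta\nu/2}.
\]
By~\eqref{eq:F-integral}, $F(\ell)$ is of order $1$, $\ell^{\nu/2}$ or
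$\ell^{\nu/2-1}e^{(1-1/\eta)\ell}$ in the three cases.
Theorem~\ref{thm:main}(iii) gives~\eqref{eq:trichotomy}.

Finally let $\eta>1$. Then $F$ is an increasing bijection from
$[1,\infty)$ to $[e,\infty)$, and
\[
\Phi(F^{-1}(x))\asymp
\bigl((\log x)^{\eta\nu/2-1}/x\bigr)^{1/(\eta-1)},\qquad x\ge3 .
\]
If~\eqref{eq:test} holds, apply Theorem~\ref{thm:main}(ii) to
$\ell=F^{-1}(g)$. If $L_T(X)\le c_*\beta g(T)$ for all $T$ and some
$\beta\ge1$, apply Theorem~\ref{thm:main}(i) to $\ell=F^{-1}(\beta g)$.
This gives~\eqref{eq:test} for $\beta g$, and hence for $g$.
\end{proof}

In the pairs trading model of~\cite{Kozhevnikov2026}, the traded spread
solves $dS_t=-\kappa S_t\dd t+\sigma\dd W_t$ with $\kappa,\sigma>0$, and
the interest rate is a constant $r\ge0$.

\begin{corollary}[Pairs trading]\label{cor:pairs}
In the pairs trading model, the orders~\eqref{eq:trichotomy} and, for
$\eta>1$, the test~\eqref{eq:test} hold with $\nu=1$ and
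\[
\eta=\frac12\left(1+\gamma-(\kappa-\gamma r)
\sqrt{\frac{1+\gamma}{\kappa^2+\gamma r^2}}\right).
\]
In particular, for $r=0$ and $R:=\sqrt{1+\gamma}$ we have $\eta=R(R-1)/2$
and
\[
\cR_N^{1/\gamma}\asymp
\begin{cases}
1,&\gamma<3,\\
(\log N)^{1/6},&\gamma=3,\\
N^{\frac{R-2}{2(R-1)}}(\log N)^{\frac{\eta-2}{2\gamma}},&\gamma>3.
\end{cases}
\]
\end{corollary}

\begin{proof}
Here $B=\kappa$, $\Lambda=\sigma$, $\Pi=1$ and
$\Theta=-(\kappa+r)/\sigma$. Thus $B_1=p(\kappa-\gamma r)$ and
$D=p\sigma^2$. Equation~\eqref{eq:riccati} gives
$\hat B^2=B_1^2+pq(\kappa+r)^2=p(\kappa^2+\gamma r^2)$. Finally,
$\Sigma=\sigma^2/(2\hat B)$ and $\eta=P\Sigma=(\hat B-B_1)/(2p\hat B)$.
For $r=0$ we have $\eta-1=(R-2)(R+1)/2$ and $\gamma=(R-1)(R+1)$.
\end{proof}

\begin{remark}\label{rem:pairs}
Per unit of wealth, the stationary fund holds $-(\hat B+r)S/\sigma^2$
units of the spread, and the myopic fund holds
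$-p(\kappa+r)S/\sigma^2$ units. At $r=0$ a transfer therefore divides the
leverage of the transferred capital by $R$. The level $\ell_N$ corresponds
to $|S|\sim\sigma(\log N/\hat B)^{1/2}$. At $r=\kappa$ we have
$\eta=\gamma$, so the transition occurs already at relative risk
aversion~$2$.

For an Ornstein--Uhlenbeck log price with constant interest, as
in~\cite{FlemingSheu1999,FollmerSchachermayer2008}, one has
$\Theta=-\kappa/\sigma$. The loss exponent is again $(R(R-1)/2-1)_+$, and
Corollary~\ref{cor:tail}(iii) applies when $\gamma>3$.
\end{remark}

\subsection{Nonlinear spreads}

In the following class, the exponent depends neither on the restoring
force nor on the number of spreads.

\begin{theorem}[Gradient spreads]\label{thm:nonlinear}
Let $r=0$, and let the prices of $d$ traded spreads solve
$dY_t=-\nabla U(Y_t)\dd t+dW_t$. Suppose that $U\in C^3(\R^d)$ and that,
for some $\alpha>0$, as $|y|\to\infty$,
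\[
U(y)\asymp|y|^{1+\alpha},\qquad|\nabla U(y)|\asymp|y|^\alpha,\qquad
\Delta U(y)=o(|y|^{2\alpha}).
\]
Then Assumption~\ref{ass:main} holds, and the loss exponent is
$(R(R-1)/2-1)_+$, where $R=\sqrt{1+\gamma}$. It is positive exactly when
$\gamma>3$.
\end{theorem}

\begin{proof}
Here $\Lambda=\Pi=I$ and $\theta=-\nabla U$. The factor does not explode,
since $\cL U\le C$. The potential $p(|\nabla U|^2-\Delta U)$ is $C^1$ and
tends to infinity. The corresponding Schr\"odinger operator thus has a
positive ground state $\varphi\in C^2$ with $\int\varphi^2\dd y=1$.
Denoting its eigenvalue by $2p\lambda$, we have
\[
\Delta\varphi=Q\varphi,\qquad Q:=p(|\nabla U|^2-\Delta U-2\lambda).
\]
Direct substitution shows that $v=-p^{-1}\log\varphi-U+\text{const}$
solves~\eqref{eq:HJB} and that
$\hL=\frac12\Delta+\nabla\log\varphi\cdot\nabla$.

Outside a ball $Q>0$, so $\varphi$ is subharmonic there. Being square
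integrable, it tends to zero at infinity. Next,
$\Delta e^{-sU}=(s^2|\nabla U|^2-s\Delta U)e^{-sU}$. Outside a large ball,
this is at most $Qe^{-sU}$ if $0<s<1/R$, and at least $Qe^{-sU}$ if
$s>1/R$. The maximum principle gives $\varphi\le C_se^{-sU}$ in the first
case and $\varphi\ge c_se^{-sU}$ in the second. Therefore
\begin{equation}\label{eq:wkb}
-\log\varphi\sim U/R,\qquad v\sim(R-1)U\qquad\text{as }|y|\to\infty .
\end{equation}
On the ball of radius $|y|^{-\alpha}$ about a distant point $y$, we have
$|Q|\le C|y|^{2\alpha}$. Rescale this ball to the unit ball. Harnack's
inequality and the interior gradient
estimate~\cite[Theorems~8.20 and~3.9]{GilbargTrudinger2001} then give
$|\nabla\varphi(y)|\le C|y|^\alpha\varphi(y)$. Thus
$|\nabla v|\le C(1+|y|)^\alpha$, and Assumption~\ref{ass:main} holds with
$a=2\alpha/(1+\alpha)$.

The invariant law of $\hL$ is $m(dy)=\varphi^2\dd y$.
By~\eqref{eq:wkb}, $-\log\varphi^2\sim v/\eta$ with $\eta=R(R-1)/2$.
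Since $\int e^{-\varepsilon v}\dd y<\infty$ for every $\varepsilon>0$, we
get $G(\ell)\le e^{-\ell/\eta+o(\ell)}$. By the gradient bound, the set
$\{\ell<v<\ell+2\}$ contains a ball of radius $c\ell^{-a/2}$ for large
$\ell$. This gives the matching lower bound for $G(\ell)$.
Corollary~\ref{cor:tail}(ii) completes the proof.
\end{proof}

\appendix

\section{The number of alarms}\label{app:alarms}

\begin{proof}[Proof of Lemma~\ref{lem:alarms}]
Let $w(y)=b\ge\ell_*$ and $n=\lceil b^a\rceil$. Let $\tau$ be the exit time
of $\xi$ from $(b-1,b+1)$. Before $\tau$, the absolute drift and the
squared diffusion coefficient of $\xi$ are at most $Cn$. For a small
constant $\varepsilon\in(0,1)$,
\[
\hP_y(\tau\le\varepsilon/n)
\le\hE_y|\xi_{\tau\wedge(\varepsilon/n)}-b|
\le C\varepsilon+\sqrt{C\varepsilon}\le\frac12 .
\]
Hence $n\,\hE_y\int_0^{1/n}\one_{\{\xi_t>b-1\}}\dd t\ge\varepsilon/2$. Now
let the starting point $y$ be arbitrary, and let
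$J=[s,s+1/n_j)\subset I_j$. The strong Markov property at $\sigma_J$ gives
\begin{equation}\label{eq:hit}
\hP_y(E_J\mid\cF_s)\le Cn_j\,
\hE_y\Bigl[\int_s^{s+2/n_j}\one_{\{\xi_t>b_j-1\}}\dd t\Bigm|\cF_s\Bigr].
\end{equation}
Taking expectations and integrating against $m$ proves the first
assertion.

Let $\tau_i$ be the time of the $i$-th alarm, and work on the event
$\{\tau_i\in I_{j_0}\}$. All later alarms occur in slots that begin after
$\tau_i$. Summing~\eqref{eq:hit} over these slots, we find that the
conditional mean of their number, given $\cF_{\tau_i}$, is at most
\begin{equation}\label{eq:future}
C\,\hE_y\Bigl[\int_{\tau_i}^\infty h_t(Y_t)\dd t\Bigm|\cF_{\tau_i}\Bigr],
\qquad
h_t:=\sum_{j\ge j_0}n_j\one_{[t_j,\,t_{j+1}+1)}(t)\,\one_{\{w>b_j-1\}} .
\end{equation}
For each $t$ the sum has at most two nonzero terms. Since the levels are
nondecreasing and at least $2$,
\[
h_t\le Ce^{-pb_{j_0}}w^aV,\qquad
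\int_0^\infty m(h_t)\dd t\le C\sum_j|I_j|\Phi(b_j-1)\le CA .
\]
Also $V(Y_{\tau_i})=e^{pb_{j_0}}$. By the strong Markov property
and~\eqref{eq:potential}, the quantity~\eqref{eq:future} is at most
$C_2(A+1)$ for a constant $C_2$.

We conclude by iteration, as in Khasminskii's lemma. Let
$n_*=\lceil2C_2(A+1)\rceil$. After any alarm, the conditional probability
of at least $n_*$ further alarms is at most $1/2$. Thus
\[
\hP_y(\mathsf N\ge1+in_*)\le2^{-i}\,\hP_y(\mathsf N\ge1),\qquad i\ge0,
\]
and summation gives the moment bound.
\end{proof}

\end{document}
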